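# A Short Proof of the Law of the Iterated Logarithm for Recursive Kernel Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Chen and Wu (2014) obtained a sharp law of the iterated logarithm for the recursive kernel density estimator of a stationary causal process with bounded conditional densities, under short- or long-range dependence. We give a short, self-contained proof. We assume a bounded, compactly supported kernel, continuity of the density at the point of estimation, and one summability condition, which follows from either of their two sets of hypotheses. A maximal form of Young's inequality handles both kinds of dependence at once. The sharp lower bound comes from the fact that a martingale with controlled jumps cannot tend to minus infinity. The same lemmas give the central limit theorem. They also give both limit laws for recursive regression, under vanishing bandwidths, local moment and continuity conditions, and errors independent of the joint past.**

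***Index Terms*—Kernel estimation; law of the iterated logarithm; long-range dependence; maximal inequality; mixture martingale; recursive estimation.**

## I. INTRODUCTION

A recursive kernel estimator assigns each observation its bandwidth on arrival and never revises it. The estimator is then a normalized partial sum of a single sequence, and one can ask for the exact size of its almost sure fluctuations. For independent data, laws of the iterated logarithm (LIL) were obtained by Wegman and Davies [13] for recursive estimators and by Hall [5] for non-recursive ones. Huang, Chen and Wu [6] treated short- and long-range dependent time series, using the dependence measures of Wu [14].

The proof in [6] splits the estimator into a martingale and a predictable remainder. The remainder is bounded by two different arguments, one for each kind of dependence. The second uses Karamata's theorem in three cases. The martingale is embedded in Brownian motion, the embedding times are estimated, and the result is deduced from Lévy's modulus of continuity and the Brownian LIL. One could quote Stout's martingale LIL [12] instead, but this moves the work into the reference.

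In this paper we keep the decomposition of [6] and replace the treatment of both parts. One inequality (Lemma 1) bounds the remainder under either kind of dependence. The martingale LIL is proved directly (Lemma 2). Its lower half needs no embedding, blocks, lower tail estimate or second Borel–Cantelli lemma. The resulting theorem contains [6, Theorem 2] and drops its logarithmic bandwidth conditions.

Several ingredients have earlier sources. Applying Doob's inequality one lag at a time is standard; see [6, Lemma 1] and Cuny and Fan [2]. We combine it with the threshold splitting familiar from interpolation theory. Mixtures of exponential martingales are due to Robbins and Siegmund [9], and self-normalized versions are studied by de la Peña, Klass and Lai [3]. Our upper bound is the usual argument of that kind, and our central limit argument is McLeish's [7].

For the lower bound, Shafer and Vovk [11] and Sasai, Miyabe and Takemura [10] combine exponential martingales and restart them on successive blocks of time. We use one mixture, of infinite mass, for all times. It is a Lyapunov function in the sense of [8]. In the Brownian case it comes from the Poisson equation of the Ornstein–Uhlenbeck process, which Graversen and Peskir [4] used for a stopped LIL up to constants. We have not found this proof of the sharp lower bound in the literature.

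Section II gives the estimators and conditions. Sections III and IV state the results for density and regression estimation, and the Appendix contains the proofs. We consider only centered estimators at a fixed point. The other results of [6] are not revisited.

We write $\|\cdot\|$ for the $\mathcal L^2$ norm of a random variable, $|\cdot|_q$ for the $\ell^q$ norm of a sequence, and $\Rightarrow$ for convergence in distribution. The constant $C$ may change from line to line. A statement containing $\pm$ holds for each sign.

## II. RECURSIVE ESTIMATES AND DEPENDENCE CONDITIONS

### A. Recursive Kernel Estimators

Fix a point $x_0$ and bandwidths $b_i>0$. Put $B_n=\sum_{i\le n}b_i$, $B_{n,2}=\sum_{i\le n}b_i^2$ and $K_i=K((x_0-X_i)/b_i)$. The density and regression estimators at $x_0$ are
$$\tilde f_n=\frac1{B_n}\sum_{i=1}^nK_i,\qquad \tilde g_n=\frac{\sum_{i=1}^nY_iK_i}{\sum_{i=1}^nK_i}.$$
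Throughout, $K$ is bounded and measurable with bounded support, and $\kappa=\int K^2$.

### B. Causal Time Series, Dependence Measures

The model is that of [6]. Let $\varepsilon_i$, $i\in\mathbf Z$, be i.i.d., let $\mathcal F_i=\sigma(\varepsilon_j:j\le i)$, and let $X_i=R(\ldots,\varepsilon_{i-1},\varepsilon_i)$. Throughout, $X_i$ has a conditional density given $\mathcal F_{i-1}$ that satisfies
$$\sup_x f_1(x|\mathcal F_{i-1})\le C\quad\text{a.s.}\tag{1}$$
The marginal density $f$ is then bounded too. With $\mathcal P_l=\mathbb E(\cdot|\mathcal F_l)-\mathbb E(\cdot|\mathcal F_{l-1})$, the predictive dependence measure is
$$\theta_k=\sup_x\|\mathcal P_0f_1(x|\mathcal F_{k-1})\|,\qquad k\ge1.$$
The functional dependence measure $\delta_k$ is the supremum over $x$ of the $\mathcal L^2$ change in $f_1(x|\mathcal F_{k-1})$ when $\varepsilon_0$ is replaced by an independent copy. Jensen's inequality gives $\theta_k\le\delta_k$.

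We use one condition for both kinds of dependence.

**(A).** $B_n\to\infty$, and there are $q,r\in[1,2]$ with $1/q+1/r=3/2$ such that
$$\sum_{k\ge1}\theta_k^q<\infty,\qquad\sum_{i\ge1}\big(b_i/\sqrt{B_i}\big)^r<\infty.$$

PROPOSITION **1**. *Each of the following implies* (A):

(i) *$\sum_k\delta_k<\infty$, $B_n\to\infty$ and $\sum_kB_{2^{k+1},2}/B_{2^k}<\infty$;*

(ii) *$\delta_k=O(k^{-\gamma}\ell(k))$ and $b_i\asymp i^{-\beta}\ell_0(i)$, where $1/2<\gamma<1$, $2(1-\gamma)<\beta<1$, and $\ell,\ell_0$ are slowly varying.*

## III. RECURSIVE DENSITY ESTIMATION

### A. Asymptotic Properties

THEOREM **1**. *Assume* (1) *and* (A), *and let $f$ be continuous at $x_0$. Then*
$$\sqrt{B_n}\,(\tilde f_n-\mathbb E\tilde f_n)\Rightarrow N(0,\kappa f(x_0)).$$

THEOREM **2**. *Under the same assumptions, almost surely,*
$$\limsup_{n\to\infty}\ \pm\frac{\sqrt{B_n}\,(\tilde f_n-\mathbb E\tilde f_n)}{\sqrt{\log\log B_n}}=\sqrt{2\kappa f(x_0)}.$$

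### B. Comparison of Conditions

Theorem 2 of [6] assumes (1), a bounded derivative $f'$, and either (i) or (ii) of Proposition 1. In case (i) it also requires $(\log n)^4+B_{n,2}\log n=O(B_n)$. It is therefore contained in Theorem 2 above, including the case $f(x_0)=0$. In the same way, Theorem 1 contains the central limit theorem (16) of [6]. Under short-range dependence the bandwidths $b_i=1/i$, for example, are now allowed.

## IV. RECURSIVE KERNEL REGRESSION ESTIMATION

Let $Y_i=G(X_i,e_i)$ be integrable, where the $e_i$ are identically distributed and
$$e_i\text{ is independent of }\mathcal G_{i-1}:=\sigma(\mathcal F_i,\ e_j:j<i).\tag{2}$$
This covers i.i.d. errors independent of $(\varepsilon_j)$, and also the autoregressive case $e_i=\varepsilon_{i+1}$. Put $g(x)=\mathbb EG(x,e_1)$, $\sigma^2(x)=\operatorname{var}G(x,e_1)$ and $g_n=\sum_{i\le n}\mathbb E(Y_iK_i)/\sum_{i\le n}\mathbb EK_i$.

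THEOREM **3**. *Assume* (1), (2), (A), *$b_i\to0$ and $\int K=1$. Let $f,g,\sigma^2$ be continuous at $x_0$, with $f(x_0)>0$. Let $\mathbb E|G(x,e_1)|^p$ be bounded near $x_0$ for some $p>2$. Put $v_0=\kappa\sigma^2(x_0)/f(x_0)$. Then $\sqrt{B_n}(\tilde g_n-g_n)\Rightarrow N(0,v_0)$ and, almost surely,*
$$\limsup_{n\to\infty}\ \pm\frac{\sqrt{B_n}\,(\tilde g_n-g_n)}{\sqrt{\log\log B_n}}=\sqrt{2v_0}.$$

REMARK **1**. These are the conclusions (27) and (28) of [6], under two assumptions not stated there. The first, $b_i\to0$, is automatic in case (ii) and lets the local moment bound apply to all large $i$. The second is the joint independence in (2), where [6] asks only that the $e_i$ be i.i.d. with $e_i$ independent of $\mathcal F_i$. That is not enough. Take $X_i$ i.i.d. standard normal, an independent fair sign $\eta$, and $Y_i=e_i=\eta\operatorname{sign}(X_i)$. Then $g=0$, but $\tilde g_n\to\eta$ at $x_0=1$. ◇

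## APPENDIX

We use two facts repeatedly. Comparison with $\int u^{-t}du$ gives
$$\sum_i b_i/B_i^t<\infty\qquad(t>1).\tag{3}$$
Condition (A) gives $\sum_i b_i^2/B_i<\infty$, so by Kronecker's lemma
$$B_{n,2}=o(B_n).\tag{4}$$

**Proof of Proposition 1.** In case (i), take $q=1$ and $r=2$, and note that $\sum_{2^k<i\le2^{k+1}}b_i^2/B_i\le B_{2^{k+1},2}/B_{2^k}$.

In case (ii), $B_i=i^{1-\beta+o(1)}$. Hence $b_i/\sqrt{B_i}=i^{-(1+\beta)/2+o(1)}$, while $\theta_k\le k^{-\gamma+o(1)}$. Since $\gamma+(1+\beta)/2>3/2$, taking $1/q$ slightly below $\gamma$ gives $1/r=3/2-1/q<(1+\beta)/2$. ◇

LEMMA **1**. *Let $q,r\in[1,2]$ with $1/q+1/r=3/2$, and let $\theta\in\ell^q$ and $c\in\ell^r$ be nonnegative. Suppose that $\xi_i\in\mathcal L^2$ is centered and $\mathcal F_{i-1}$-measurable, and that $\|\mathcal P_{i-k}\xi_i\|\le c_i\theta_k$ for all $i,k\ge1$. Then*
$$\Big\|\sup_n\Big|\sum_{i\le n}\xi_i\Big|\Big\|\le3|c|_r|\theta|_q,\tag{5}$$
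*and $\sum_i\xi_i$ converges almost surely.*

**Proof of Lemma 1.** By homogeneity, assume $|c|_r=|\theta|_q=1$. Since $\bigcap_l\mathcal F_l$ is trivial, $\xi_i=\sum_{k\ge1}\mathcal P_{i-k}\xi_i$ in $\mathcal L^2$. Let $E=\{(i,k):c_i^r\le\theta_k^q\}$. The relation between $q$ and $r$ gives
$$c_i^2\le c_i^r\theta_k^{2q-2}\ \text{ on }E,\qquad\theta_k^2\le\theta_k^qc_i^{2r-2}\ \text{ off }E.$$
For fixed $k$, the terms $\mathcal P_{i-k}\xi_i$ are martingale differences in $i$. By Doob's inequality,
$$\Big\|\sup_n\Big|\sum_{i\le n:\,(i,k)\in E}\mathcal P_{i-k}\xi_i\Big|\Big\|\le2\theta_k\Big(\sum_{i:\,(i,k)\in E}c_i^2\Big)^{1/2}\le2\theta_k^q.$$
For fixed $i$, they are orthogonal in $k$, so
$$\Big\|\sum_{k:\,(i,k)\notin E}\mathcal P_{i-k}\xi_i\Big\|\le c_i\Big(\sum_{k:\,(i,k)\notin E}\theta_k^2\Big)^{1/2}\le c_i^r.$$
Summing the first bound over $k$ and the second over $i$ proves (5). Applying (5) to the terms with $i>m$ and letting $m\to\infty$ shows that the partial sums are almost surely Cauchy. ◇

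LEMMA **2**. *Let $B_n\to\infty$ and $2<p\le3$. Let $D_i$ be martingale differences for a filtration $(\mathcal H_i)$, with $\mathbb E|D_i|^p\le Cb_i$ and $B_n^{-1}\sum_{i\le n}D_i^2\to v$ almost surely, where $v\ge0$ is a constant. Then $M_n=\sum_{i\le n}D_i$ satisfies*
$$\frac{M_n}{\sqrt{B_n}}\Rightarrow N(0,v),\qquad\limsup_{n\to\infty}\frac{\pm M_n}{\sqrt{B_n\log\log B_n}}=\sqrt{2v}\quad\text{a.s.}\tag{6}$$

**Proof of Lemma 2.** By symmetry we treat only the plus sign. Fix $\rho\in(1/p,1/2)$. By (3),
$$\mathbb E\sum_i|D_i|^pB_i^{-\rho p}<\infty.\tag{7}$$
Put
$$V_n=1+\sum_{i\le n}D_i^2,\qquad Z_n(\lambda)=\exp(\lambda M_n-\lambda^2V_n/2),\quad\lambda>0.$$
Both halves of the LIL come from the inequality
$$|e^{x-x^2/2}-1-x|\le C_0|x|^p,\qquad x\in\mathbf R.\tag{8}$$
It holds because the left side is $O(|x|^3)$ near zero and $O(|x|)$ at infinity.

*Upper bound.* Let $\Lambda_n=\sum_{i\le n}\mathbb E(|D_i|^p|\mathcal H_{i-1})$. By (7), $\Lambda_n=O(B_n^{\rho p})$ almost surely. By (8), $Z_n(\lambda)e^{-C_0\lambda^p\Lambda_n}$ is a positive supermartingale starting below $1$.

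Fix $s>1$ and put $\lambda_k=s^{-k}$. For $\lambda=\lambda_k$, the supermartingale ever exceeds $k^s$ with probability at most $k^{-s}$. By the first Borel–Cantelli lemma, almost surely, for all large $k$ and all $n$,
$$M_n\le\frac{\lambda_kV_n}2+\frac{C_0\lambda_k^p\Lambda_n+s\log k}{\lambda_k}.$$
Fix $w>v$, write $L_n=\log\log B_n$, and choose $k=k(n)$ with $\lambda_k\le(2L_n/(wB_n))^{1/2}<s\lambda_k$. Then $\log k\sim L_n$, $\lambda_k^p\Lambda_n\to0$, and eventually $V_n\le wB_n$. Hence
$$M_n\le\tfrac12(1+s^2+o(1))\sqrt{2wB_nL_n}.$$
Let $s\downarrow1$ and $w\downarrow v$. Applied to both $M_n$ and $-M_n$, this also settles the LIL when $v=0$.

*Lower bound.* Let $v>0$ and $0<a<1$, and put $u_n=a\sqrt{2\log\log V_n}$ for large $n$. It suffices to show that
$$\Omega_a=\{M_n\le u_n\sqrt{V_n}\text{ for all large }n\}$$
is a null event. Define
$$W_n=\int_0^\infty\big(Z_n(\lambda)-Z_0(\lambda)\big)\frac{d\lambda}\lambda,\qquad I_n(t)=\int_0^\infty Z_n(\lambda)\lambda^{t-1}d\lambda\quad(t=1,p).$$
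These integrals converge absolutely. Since $Z_n=Z_{n-1}e^{\lambda D_n-\lambda^2D_n^2/2}$, inequality (8) gives
$$W_n-W_{n-1}\ge I_{n-1}(1)D_n-C_0I_{n-1}(p)|D_n|^p.\tag{9}$$

Now work on $\Omega_a$ with $n$ large, and substitute $y=\lambda\sqrt{V_n}$. From $yu_n\le u_n^2/(2a)+ay^2/2$ we get
$$Z_n(\lambda)\le e^{yu_n-y^2/2}\le(\log V_n)^ae^{-(1-a)y^2/2}.\tag{10}$$
This has two consequences.

First, $W_n\to-\infty$. Indeed, Frullani's integral gives $\int_0^\infty(e^{-\lambda^2V_n/2}-e^{-\lambda^2/2})\,d\lambda/\lambda=-\frac12\log V_n$. Using $e^x-1\le xe^x$ and (10), we obtain
$$W_n\le\int_0^\infty(e^{yu_n}-1)e^{-y^2/2}\frac{dy}y-\frac12\log V_n\le Cu_n(\log V_n)^a-\frac12\log V_n.$$
The right side tends to $-\infty$ because $a<1$.

Second, $I_n(t)\le C(\log V_n)^aV_n^{-t/2}$. By (7), $D_n^2=o(B_n)$, so $V_{n-1}\sim vB_n$. As $\rho<1/2$, it follows that $I_{n-1}(t)\le B_n^{-\rho t}$ for $t=1,p$ and all large $n$. In particular, the last terms in (9) are summable by (7).

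On the whole probability space, define the martingale
$$N_n=\sum_{i\le n}\min\{I_{i-1}(1),B_i^{-\rho}\}\,D_i.$$
Summing (9) shows that $N_n\le W_n+O(1)\to-\infty$ almost surely on $\Omega_a$. But $\Delta=\sup_n|N_n-N_{n-1}|$ is integrable by (7). If $\tau_m=\inf\{n:N_n>m\}$, the martingale $N_{n\wedge\tau_m}$ is bounded above by $m+\Delta$, so it has a finite limit almost surely. A path with $N_n\to-\infty$ has $\tau_m=\infty$ for some positive integer $m$. Such paths therefore form a null event, and $P(\Omega_a)=0$.

*Central limit theorem.* We follow [7]. Fix $t\in\mathbf R$ and $w>v$, and put
$$x_j=tB_n^{-1/2}D_j\mathbf 1\{V_{j-1}\le wB_n\},\qquad x_*=\max_{j\le n}|x_j|,\qquad\Pi_n=\prod_{j\le n}(1+\mathrm ix_j).$$
Then $\mathbb Ex_*^p\le CB_n^{1-p/2}\to0$. Every partial product has modulus at most $e^{t^2w/2}(1+x_*)$, as one sees by separating its last factor different from $1$. Thus $\Pi_n$ is bounded in $\mathcal L^2$, and $\mathbb E\Pi_n=1$ by the martingale property.

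With probability tending to one, all the indicators equal $1$. Moreover, $e^{\mathrm ix}=(1+\mathrm ix)e^{-x^2/2+O(|x|^3)}$ near zero, $\sum_jx_j^2\to t^2v$ in probability, and $x_*\to0$ in probability. Hence
$$e^{\mathrm itM_n/\sqrt{B_n}}-e^{-t^2v/2}\Pi_n\to0$$
in probability, and so in $\mathcal L^1$ by the $\mathcal L^2$ bound. Taking expectations completes the proof. ◇

Call a sequence of functions $\varphi_i$ *admissible* if $\sup_x|\varphi_i(x)|\le C$ and $\int|\varphi_i|\le Cb_i$. If $(\varphi_i)$ is admissible, so is $(\varphi_i^2)$.

LEMMA **3**. *Assume* (1) *and* (A). *For admissible $(\varphi_i)$, let $S_n=\sum_{i\le n}[\varphi_i(X_i)-\mathbb E\varphi_i(X_i)]$.*

(a) *$S_n=o(B_n)$ almost surely.*

(b) *If $B_n^{-1}\sum_{i\le n}\mathbb E\varphi_i^2(X_i)\to v$, then* (6) *holds with $S_n$ in place of $M_n$.*

**Proof of Lemma 3.** Put $m_i=\int\varphi_i(x)f_1(x|\mathcal F_{i-1})\,dx$. The variables $D_i=\varphi_i(X_i)-m_i$ are martingale differences for $(\mathcal F_i)$. By (1), $|m_i|\le Cb_i$ and $\mathbb ED_i^2+\mathbb E|D_i|^3\le Cb_i$. Minkowski's inequality and stationarity give
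$$\|\mathcal P_{i-k}m_i\|\le\theta_k\int|\varphi_i|\le Cb_i\theta_k.$$
So Lemma 1 applies to $\xi_i=(m_i-\mathbb Em_i)/\sqrt{B_i}$. By Kronecker's lemma,
$$S_n-M_n=\sum_{i\le n}(m_i-\mathbb Em_i)=o(\sqrt{B_n})\quad\text{a.s.}\tag{11}$$
By (3), the martingale $\sum_{i\le n}D_i/B_i$ is bounded in $\mathcal L^2$. Kronecker's lemma gives $M_n=o(B_n)$ almost surely, which proves (a).

For (b), apply (a) to $(\varphi_i^2)$ to get $B_n^{-1}\sum_{i\le n}\varphi_i^2(X_i)\to v$ almost surely. By (4), $\sum_{i\le n}m_i^2=o(B_n)$. The triangle inequality in $\ell^2$ then yields $B_n^{-1}\sum_{i\le n}D_i^2\to v$. Now use Lemma 2 with $p=3$, together with (11). ◇

**Proof of Theorems 1 and 2.** Let $h$ be bounded, measurable and continuous at $x_0$, and let $l\in\{1,2\}$. Then $\mathbb E[h(X_i)K_i^l]=b_i\psi(b_i)$, where $\psi(b)=\int K^l(u)(hf)(x_0-bu)\,du$ is bounded and continuous at $b=0$. For each $\epsilon>0$, (4) gives $\sum_{i\le n}b_i\mathbf 1\{b_i>\epsilon\}\le B_{n,2}/\epsilon=o(B_n)$. Therefore
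$$\frac1{B_n}\sum_{i\le n}\mathbb E[h(X_i)K_i^l]\to h(x_0)f(x_0)\int K^l.\tag{12}$$
Take $h=1$ and $l=2$, and apply Lemma 3(b) to the admissible functions $\varphi_i(x)=K((x_0-x)/b_i)$. ◇

**Proof of Theorem 3.** We may take $p\le3$. Put $D_i=(Y_i-g(X_i))K_i$ and $\varphi_i(x)=(g(x)-g(x_0))K((x_0-x)/b_i)$, and define $S_n$ as in Lemma 3. By the definition of $g_n$,
$$B_n\tilde f_n\,(\tilde g_n-g_n)=\sum_{i\le n}D_i+S_n+(g(x_0)-g_n)\sum_{i\le n}(K_i-\mathbb EK_i).\tag{13}$$
Since $b_i\to0$, all but finitely many kernel windows lie in a neighborhood of $x_0$ on which the moment bound holds. The exceptional terms contribute $O(1)$ to each sum and can be discarded. We may thus treat $g$ and $\sigma^2$ as bounded.

By (12) and Lemma 3(a), $g_n\to g(x_0)$ and $\tilde f_n\to f(x_0)$ almost surely. By (12) with $h=(g-g(x_0))^2$, Lemma 3(b) applies to $S_n$ with $v=0$. Together with Theorems 1 and 2, this shows that the last two terms of (13) are $o_P(\sqrt{B_n})$ and almost surely $o(\sqrt{B_n\log\log B_n})$.

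By (2), both $D_i$ and $U_i=D_i^2-\sigma^2(X_i)K_i^2$ are martingale differences for $(\mathcal G_i)$. Also $\mathbb E|D_i|^p+\mathbb E|U_i|^{p/2}\le Cb_i$. The von Bahr–Esseen inequality [1] states that $\mathbb E|\sum\zeta_i|^t\le2\sum\mathbb E|\zeta_i|^t$ for martingale differences $\zeta_i$ and $1\le t\le2$. With (3), it shows that $\sum_{i\le n}U_i/B_i$ is bounded in $\mathcal L^{p/2}$, and hence converges almost surely. Kronecker's lemma, Lemma 3(a) and (12) now give, almost surely,
$$\frac1{B_n}\sum_{i\le n}D_i^2=\frac1{B_n}\sum_{i\le n}\sigma^2(X_i)K_i^2+o(1)\to\kappa\sigma^2(x_0)f(x_0).$$
Apply Lemma 2 to $\sum_{i\le n} D_i$ and divide (13) by $\tilde f_n$. ◇

## REFERENCES

[1] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, pp. 299–303, 1965.

[2] C. Cuny and A. H. Fan, "Study of almost everywhere convergence of series by means of martingale methods," arXiv:1511.08586, 2015.

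[3] V. H. de la Peña, M. J. Klass and T. L. Lai, "Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, pp. 1902–1933, 2004.

[4] S. E. Graversen and G. Peskir, "Maximal inequalities for the Ornstein–Uhlenbeck process," *Proc. Amer. Math. Soc.*, vol. 128, pp. 3035–3041, 2000.

[5] P. Hall, "Laws of the iterated logarithm for nonparametric density estimators," *Z. Wahrsch. Verw. Gebiete*, vol. 56, pp. 47–61, 1981.

[6] Y. Huang, X. Chen and W. B. Wu, "Recursive nonparametric estimation for time series," *IEEE Trans. Inform. Theory*, vol. 60, no. 2, pp. 1301–1312, 2014.

[7] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, vol. 2, pp. 620–628, 1974.

[8] M. Menshikov, S. Popov and A. Wade, *Non-homogeneous Random Walks*, Cambridge: Cambridge University Press, 2017.

[9] H. Robbins and D. Siegmund, "Boundary crossing probabilities for the Wiener process and sample sums," *Ann. Math. Statist.*, vol. 41, pp. 1410–1429, 1970.

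[10] T. Sasai, K. Miyabe and A. Takemura, "Erdős–Feller–Kolmogorov–Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach," arXiv:1504.06398, 2015.

[11] G. Shafer and V. Vovk, *Probability and Finance: It's Only a Game!*, New York: Wiley, 2001.

[12] W. F. Stout, "A martingale analogue of Kolmogorov's law of the iterated logarithm," *Z. Wahrsch. Verw. Gebiete*, vol. 15, pp. 279–290, 1970.

[13] E. J. Wegman and H. I. Davies, "Remarks on some recursive estimators of a probability density," *Ann. Statist.*, vol. 7, pp. 316–327, 1979.

[14] W. B. Wu, "Nonlinear system theory: another look at dependence," *Proc. Natl. Acad. Sci. USA*, vol. 102, pp. 14150–14154, 2005.
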